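# Power Allocation Trajectories of MIMO Channels with Joint Sum and Per-antenna Power Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We follow the optimal power allocation of a Gaussian multiple-input multiple-output (MIMO) channel as the sum power budget grows and the per-antenna limits stay fixed. With one receive antenna, the $N$ transmit antennas reach their limits one after another, so at most $N+1$ sets of saturated antennas occur. We ask how many sets can occur with $r$ receive antennas. For fixed $r$, the worst-case number is $\Omega(N^{r^2-r+1})$ and $O(N^{r^2})$. With at most $\sqrt N$ receive antennas, one channel can visit $2^{N-5\sqrt N}$ of the $2^N$ sets. Already for $r=2$, given enough transmit antennas, the power of one antenna can approximate any continuous profile over a suitable range of budgets. If $r$ is part of the input, it is NP-hard to decide whether a given antenna saturates somewhere in a given range of budgets. The lower bounds come from making the optimality conditions evaluate a prescribed piecewise linear program. The channels constructed are ill-conditioned, operate at low signal-to-noise ratio, and have equal limits on all antennas but one.**

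***Index Terms*—Sum power constraint, per-antenna power constraint, MIMO, power allocation, solution path, computational complexity.**

## I. Introduction

A transmitter is usually subject to a total power budget and to a limit on each amplifier. The limits are fixed by the hardware, whereas the budget may change with regulation or with the available energy. It is therefore useful to know the optimal allocation as a function of the budget.

For the multiple-input single-output (MISO) channel, this function is simple. Cao, Oechtering, Schaefer and Skoglund [1] showed that the optimum is found by clipping the powers that exceed their limits and redistributing the remainder. They also computed the *intersection point* at which the trajectory of the allocation meets a per-antenna limit. Loyka [2] gave the solution in closed form. As the budget grows, no antenna loses power and a saturated antenna stays saturated. The whole trajectory is thus described by at most $N$ intersection points.

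For MIMO channels, the sum constraint alone leads to water-filling [3], and per-antenna constraints alone are treated in [4], [5]. The joint problem is studied in [6]–[9], which give special-case solutions and algorithms for a given budget. To our knowledge, the number of pieces of the MIMO trajectory has not been considered. This paper asks whether the short MISO description survives with more receive antennas. It does not, and we determine the exponent of the worst-case growth up to a factor $1-1/r$.

Long solution paths are known for parametric linear programs [10], support vector machines [11] and the Lasso [12]. Deformed products [13] give polynomial lower bounds in fixed dimension, and paths of the simplex method can encode NP-hard problems [14]. Those constructions use a freely chosen constraint or data matrix. Here the constraints involve only the diagonal of the covariance, and the objective sees it through $r$ receive antennas. We obtain nearly $r^2$ usable degrees of freedom by storing one variable in each real off-diagonal coordinate of an $r\times r$ matrix.

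Two ideas are borrowed from neural networks. Composed sawtooth functions have many linear pieces [15], [16], and a symmetrically coupled system with weak feedback imitates a feedforward one [17].

Section II gives the model. Section III reviews the known cases and states the results. Section IV describes the algorithm that builds the channels, Section V gives examples, and Section VI concludes. The proofs are in the Appendix.

### Notation

We write $(x)_+=\max(x,0)$. The conjugate transpose is $(\cdot)^H$, and $\succeq$ is the positive semi-definite order. The standard basis of $\mathbb C^r$ is $\mathbf e_0,\dots,\mathbf e_{r-1}$.

## II. System Model and Power Constraints

### A. System Model

The channel is $\mathbf y=\mathbf H\mathbf x+\mathbf z$, where $\mathbf H=[\mathbf h_1,\dots,\mathbf h_N]\in\mathbb C^{r\times N}$ has nonzero columns and is known at both ends. The noise is white complex Gaussian with variance $\sigma^2=1/\rho$. A Gaussian input with covariance $\mathbf Q$ achieves the rate
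$$f(\mathbf Q)=\log\det(\mathbf I+\rho\,\mathbf H\mathbf Q\mathbf H^H).$$

### B. Power Constraints

For a budget $P_{tot}>0$ and limits $\hat P_i>0$, the capacity is the value of the convex problem
$$\text{maximize } f(\mathbf Q)\quad\text{subject to}\quad \mathbf Q\succeq0,\quad \operatorname{tr}\mathbf Q\le P_{tot},\quad Q_{ii}\le\hat P_i\ \ \forall i. \tag{1}$$
The maximizer is unique by Proposition 1 below. Let $P_i(P_{tot})$ be its $i$th diagonal entry. The *saturated set* is
$$\mathcal A(P_{tot})=\{i:P_i(P_{tot})=\hat P_i\}.$$
Extending the terminology of [1], we call a budget an *intersection point* if $\mathcal A$ is not constant in any neighborhood of it.

## III. Problem Formulations and Solutions

Let $\Sigma(N,r)$ be the largest number of distinct sets $\mathcal A(P_{tot})$, $P_{tot}>0$, that one channel can produce. The maximum is over $\mathbf H$, $\sigma^2$ and the limits.

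### A. Review of Known Results

*1) Sum power constraint only:* The water-filling covariance increases with $P_{tot}$ in the order $\succeq$ [3]. Every $P_i$ is therefore nondecreasing, for any $r$.

*2) Joint constraints with one receive antenna:* By [1], [2], we have $P_i=\min\{\hat P_i,B|h_i|^2\}$ for a scalar $B$ that increases with the budget. The saturated sets are nested, and $\Sigma(N,1)=N+1$.

### B. Upper Bound

With $r$ receive antennas, the scalar $B$ becomes a matrix. The next two statements are forms of the Karush–Kuhn–Tucker (KKT) conditions, closely related to those used in [4], [5].

**Proposition 1.** *Problem (1) has a unique maximizer. For each budget there is an $r\times r$ matrix $\mathbf B\succeq0$ such that*
$$P_i=\min\{\hat P_i,\ \mathbf h_i^H\mathbf B\mathbf h_i\},\qquad i=1,\dots,N. \tag{2}$$

**Lemma 1.** *For $\mathbf B\succ0$, put*
$$u_i=\mathbf h_i^H\mathbf B\mathbf h_i,\qquad z_i=\min\Big\{1,\sqrt{\hat P_i/u_i}\Big\},\qquad \mathbf W=\sum_i z_i\mathbf h_i\mathbf h_i^H .$$
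*Suppose that, for some $\lambda>0$,*
$$\mathbf W=\lambda(\mathbf I+\rho\,\mathbf W\mathbf B\mathbf W),\qquad \sum_i\min\{\hat P_i,u_i\}=P_{tot}. \tag{3}$$
*Then the optimal powers are given by (2) with this $\mathbf B$.*

*Proof:* Both statements are proved in Appendix A. ∎

**Theorem 1.** *For all $N$ and $r$,*
$$\Sigma(N,r)\le\sum_{j=0}^{r^2}\binom Nj .$$

*Proof:* By (2), $\mathcal A=\{i:\mathbf h_i^H\mathbf B\mathbf h_i\ge\hat P_i\}$. These are $N$ affine conditions on a real vector space of dimension $r^2$. Pick one $\mathbf B$ for each set that occurs. Lower the thresholds slightly, so that no set changes and all inequalities are strict. The chosen matrices then lie in different cells of an arrangement of $N$ hyperplanes in $\mathbb R^{r^2}$. Such an arrangement has at most $\sum_{j\le r^2}\binom Nj$ cells [18]. ∎

### C. Lower Bounds

The count in Theorem 1 includes every matrix $\mathbf B$, whereas a trajectory is a single curve. Our main result shows that the curve can nevertheless come close to this count. In Theorems 2–4, all limits but one are equal to $1$.

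**Theorem 2.** *Let $r\ge2$, $n\ge2$ and $d=r^2-r+1$. If*
$$N\ge(n-1)d+3r-1,$$
*then some $r\times N$ channel has at least $n^d$ distinct saturated sets, and at least $n^d-1$ intersection points, within a range of budgets $[\Lambda,4\Lambda]$.*

*Proof:* See Appendix C. The saturated antennas display the $d$ digits of a counter in base $n$, which is driven by the budget. ∎

**Corollary 1.** *For fixed $r\geq2$, $\Sigma(N,r)$ is $\Omega(N^{r^2-r+1})$ and $O(N^{r^2})$. Moreover, for $N\ge8$,*
$$\Sigma(N,\lfloor\sqrt N\rfloor)\ge2^{N-5\sqrt N},$$
*whereas $\Sigma(N,r)=2^{o(N)}$ whenever $r=o(\sqrt N)$.*

*Proof:* For the first claim, take the largest $n$ allowed in Theorem 2. For the second, take $n=2$ and $r=\lfloor\sqrt{N+1}\rfloor-1\le\lfloor\sqrt N\rfloor$. Then $r^2+2r\le N\le r^2+4r+2$, so Theorem 2 applies and $d\ge N-5r-1\ge N-5\sqrt N$. Adding zero rows to $\mathbf H$ does not change (1). The upper bounds follow from Theorem 1. ∎

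Most antennas in Theorem 2 cross their limits by very small margins. The next theorem shows that the changes in power can also be large.

**Theorem 3.** *Let $\epsilon>0$.*

*(a) Let $p:[0,1]\to[0,1]$ be continuous. There are a channel with two receive antennas and $\hat P_1=1$, and constants $\Lambda>0$ and $\eta\in(0,1/2]$, such that*
$$\big|P_1\big(\Lambda(1-\eta t)^{-2}\big)-p(t)\big|\le\epsilon\qquad\text{for all }t\in[0,1].$$

*(b) Let $r,n\ge2$ and $m=r^2-r$. There is an $r\times N$ channel with $N=(n+1)m+3r+3$ and $\hat P_1=1$ for which, along $n^m+1$ increasing budgets, $P_1$ is alternately at most $\epsilon$ and at least $1-\epsilon$.*

*Proof:* See Appendix D. ∎

For MISO channels, the range of budgets in which an antenna is saturated is available in closed form. For MIMO channels, finding it is hard, even though (1) is convex at each budget.

**Theorem 4.** *The following problem is NP-hard. The input consists of $\mathbf H$ (with $r$ not fixed), $\sigma^2$, the limits, an antenna $i$ and an interval of budgets, all with rational real and imaginary parts. The question is whether $i\in\mathcal A(P_{tot})$ for some $P_{tot}$ in the interval.*

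*Proof:* See Appendix E. The counter runs through the truth assignments of a formula, and one antenna tests them. ∎

## IV. Algorithm for Constructing the Channels

Theorems 2–4 rest on one construction. Fix $r\ge2$ and put $m=r(r-1)$. For each pair $a<b$ of receive indices, consider the two matrices
$$\mathbf e_a\mathbf e_b^H+\mathbf e_b\mathbf e_a^H,\qquad \sqrt{-1}\,(\mathbf e_a\mathbf e_b^H-\mathbf e_b\mathbf e_a^H).$$
We say that both *touch* $a$ and $b$. These $m$ matrices have norm one and form an orthogonal basis of the Hermitian matrices with zero diagonal.

**Definition 1.** A *program* consists of an ordering $\mathbf E_1,\dots,\mathbf E_m$ of this basis, with $\mathbf E_1$ touching $0$, and a finite set of *units*. Unit $j$ has a level $k\in\{1,\dots,m+1\}$, a real weight $c_j$, a real affine argument $L_j$ and a receive index called its *hub*.

- At level $1$, the hub is $0$ and $L_j=t-b_j$ with $|b_j|\le1$.
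- At level $k\ge2$, the hub is some $a\ne0$ and $L_j=b_j+\sum_{l<k}w_{jl}x_l$. The hub must be touched by every $\mathbf E_l$ with $w_{jl}\ne0$, and by $\mathbf E_k$ if $k\le m$.

For an input $t\in[0,1]$, the program computes, for $k=1,\dots,m$ in turn,
$$x_k=F_k(t,x_1,\dots,x_{k-1}):=\sum_{j\text{ of level }k}c_j\,(L_j)_+ .$$
Units of level $m+1$ do not contribute to any variable.

**Proposition 2.** *Consider a program with $J$ units, and let $\epsilon,\eta\in(0,1/2]$. Call $t\in[0,1]$ admissible if $\sum_k|x_k(t)|\le1-\epsilon$. Algorithm 1 gives a channel and a number $\Lambda$ with the following properties at $P_{tot}=\Lambda(1-\eta t)^{-2}$, for every admissible $t$.*

*(i) Variant I uses $J+2r$ transmit antennas, including one for each unit. The antenna of unit $j$ is saturated if $L_j\ge\epsilon$ and unsaturated if $L_j\le-\epsilon$.*

*(ii) Let $\eta\le\epsilon/8$ and fix $k_0\le m$. Variant II uses $J+2r+2m+2$ transmit antennas. One of them has limit $1$ and power within $\epsilon$ of $(1+x_{k_0}(t))/2$.*

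*(iii) For rational data, a rational channel with the saturation property in (i) can be computed in polynomial time.*

*Proof:* See Appendix B. The matrix $\mathbf B$ stores $t$ in its first diagonal entry and a multiple of $x_k$ in the direction $\mathbf E_k$. Strong antennas hold the other diagonal entries near $1$. The saturation of an antenna then adds a term $(L_j)_+$ to the equations (3). ∎

For real $\alpha$ and $v_1,\dots,v_m$, with $v_l=0$ unless $\mathbf E_l$ touches $a$, write
$$\mathbf h(a;\alpha,v)=\alpha\mathbf e_a+\sum_l v_l\mathbf E_l\mathbf e_a .$$
Coefficients $v_l$ that are not listed below are zero. Limits that are not listed are $1$.

---

**Algorithm 1:** Channel for a given program

1. *Scales.* Take a small $\delta>0$, specified in Appendix B. Put
$$\tau=\delta^{4m},\qquad\Lambda=\tau^{-4},\qquad\omega_k=\tau\delta^{2k-2},\qquad\theta_k=\omega_k/\delta .$$
In Variant I, put $s_k=\delta^{2k-2}$ and $\kappa=\tau^2$. In Variant II, put $s_k=1$ and $\kappa=\tau^3$. Set $\rho=\kappa/\Lambda^3$.

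2. *Anchors.* Add the column $\sqrt\Lambda\,\mathbf e_0$ with limit $5\Lambda$. Add the columns $\Lambda\mathbf e_a$ for $a=1,\dots,r-1$.

3. *Units of level 1.* For each such unit, add $\mathbf h(0;1-\eta b_j,v)$ with $v_1=-c_j\tau^2/\eta$.

4. *Units of level $k\ge2$.* For each such unit, with hub $a$, add $\mathbf h(a;1+\theta_kb_j,v)$ with
$$v_l=\theta_kw_{jl}/s_l\quad(l<k),\qquad v_k=-c_j\omega_k\delta/s_k\quad(\text{if }k\le m).$$

5. *Variant II only.* For each $k\le m$, add the *restoring pair* $\mathbf e_a\pm\omega_k\mathbf E_k\mathbf e_a$, where $a\ne0$ is touched by $\mathbf E_k$. Add the two *probes* $\frac12(\mathbf e_a\pm\mathbf E_{k_0}\mathbf e_a)$, where $a$ is touched by $\mathbf E_{k_0}$.

6. *Balancing.* Let $\mathbf R$ be the off-diagonal part of $\sum\mathbf h\mathbf h^H$ over the columns added so far. Add the $r$ columns of a Cholesky factor of $\frac19\mathbf I-\mathbf R$.

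---

## V. Numerical Examples

*a) A small counter:* For $r=n=2$, Theorem 2 uses eight transmit antennas. As the budget grows, three of them pass through the saturation patterns
$$000,\ 001,\ 011,\ 010,\ 110,\ 111,\ 101,\ 100,$$
where $1$ means saturated. The third antenna reaches and leaves its limit twice.

*b) Dependence on the number of receive antennas:* The table evaluates the bounds on $\Sigma(64,r)$.

| $r$ | Lower bound | Upper bound |
|---|---|---|
| 1 | $65$ | $65$ |
| 2 | $20^3=8000$ | $679\,121$ |
| 4 | $5^{13}\approx1.2\times10^9$ | about $7.1\times10^{14}$ |
| 7 | $2^{43}\approx8.8\times10^{12}$ | $2^{64}$ |

## VI. Conclusions

The short, monotone trajectory of the MISO channel is special to one receive antenna. With $r$ receive antennas, the worst-case number of saturated sets is polynomial in $N$ with exponent between $r^2-r+1$ and $r^2$. It becomes exponential when $r$ is of order $\sqrt N$. Any method that lists the saturated sets along the trajectory must take at least this many steps in the worst case.

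Three questions remain open. We have not closed the gap between the two exponents. Theorem 1 bounds the number of distinct sets, but not the number of returns to the same set. Finally, our channels have widely spread gains and very low signal-to-noise ratio, so the results do not describe typical fading channels.

## Appendix

### A. Proofs of Proposition 1 and Lemma 1

*1) Proposition 1:* By strict concavity of $\log\det$, the matrix $\mathbf S=\mathbf H\mathbf Q\mathbf H^H$ is the same for all maximizers. Put $\mathbf M=(\mathbf I+\rho\mathbf S)^{-1}$. The gradient of $f$ at any maximizer is $\mathbf G=\rho\mathbf H^H\mathbf M\mathbf H$.

Slater's condition holds. Hence there are multipliers $\mu\ge0$ for the sum constraint and $\nu_i\ge0$ for the limits such that $\mathbf D=\operatorname{diag}\{\mu+\nu_i\}$ satisfies
$$\mathbf D\succeq\mathbf G,\qquad\mathbf D\mathbf Q=\mathbf G\mathbf Q$$
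for every maximizer. Since $G_{ii}>0$, the matrix $\mathbf D$ is invertible. Also
$$\mathbf D\mathbf Q\mathbf D=\mathbf G\mathbf Q\mathbf G=\rho^2\mathbf H^H\mathbf M\mathbf S\mathbf M\mathbf H,$$
which determines $\mathbf Q$.

If $\mu=0$, then every $\nu_i$ is positive and all antennas are saturated. In this case (2) holds with a large multiple of $\mathbf I$.

If $\mu>0$, put $\mathbf B=(\rho/\mu)^2\mathbf M\mathbf S\mathbf M$. Then $P_i=(1+\nu_i/\mu)^{-2}\mathbf h_i^H\mathbf B\mathbf h_i$. Since $\nu_i>0$ implies $P_i=\hat P_i$, this gives (2). ∎

*2) Lemma 1:* Let $\mathbf Z=\operatorname{diag}\{z_i\}$ and $\mathbf Q=\mathbf Z\mathbf H^H\mathbf B\mathbf H\mathbf Z$. Then $Q_{ii}=\min\{\hat P_i,u_i\}$, $\operatorname{tr}\mathbf Q=P_{tot}$ and $\mathbf H\mathbf Q\mathbf H^H=\mathbf W\mathbf B\mathbf W$.

By (3), $\mathbf W$ is invertible and the gradient at $\mathbf Q$ is $\mathbf G=\rho\lambda\mathbf H^H\mathbf W^{-1}\mathbf H$. Put $\mathbf D=\rho\lambda\mathbf Z^{-1}$. Since $\mathbf W=\mathbf H\mathbf Z\mathbf H^H$, the matrix $\mathbf Z^{1/2}\mathbf H^H\mathbf W^{-1}\mathbf H\mathbf Z^{1/2}$ is an orthogonal projection. Thus $\mathbf G\preceq\mathbf D$. Moreover,
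$$\mathbf G\mathbf Q=\rho\lambda\mathbf H^H\mathbf B\mathbf H\mathbf Z=\mathbf D\mathbf Q .$$
The KKT conditions therefore hold with $\mu=\rho\lambda$ and $\nu_i=\mu(1/z_i-1)$, which is positive only for saturated antennas. They are sufficient because (1) is convex. ∎

### B. Proof of Proposition 2

Let $\Gamma\ge2$ bound $J$, $m$, $1/\epsilon$, $1/\eta$ and the absolute values of all coefficients of the program. In this proof, $O(\cdot)$ hides a factor that is at most a fixed power of $\Gamma$, uniformly in $t$ and in the unknowns. We take $\delta$ to be the largest power of $1/2$ below $\Gamma^{-Cm}$, where $C$ is a sufficiently large absolute constant.

Fix an admissible $t$. We solve (3) by a fixed point argument.

*1) The unknowns:* Write $\lambda=\Lambda\ell$ and
$$\mathbf B=\operatorname{diag}\{\beta_0,\dots,\beta_{r-1}\}+\sum_ks_k\xi_k\mathbf E_k .$$
Restrict the unknowns to the box
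$$|\ell-1|\le\tau^3,\qquad|\beta_0-(1-\eta t)^{-2}|\le\tau^2,\qquad|\beta_a-1|\le\tau^2\ \ (a\ne0),\qquad|\xi_k-x_k(t)|\le\frac{\epsilon}{2m}.$$
On this box, $\sum_k|\xi_k|\le1-\epsilon/2$. Hence $0\prec\mathbf B\preceq6\mathbf I$.

If $\mathbf E_k$ and $\mathbf E_l$ both touch $a$, then $\operatorname{Re}\,(\mathbf E_k\mathbf e_a)^H(\mathbf E_l\mathbf e_a)$ is $1$ for $k=l$ and $0$ otherwise. For $\mathbf h=\mathbf h(a;\alpha,v)$, it follows that
$$\mathbf h^H\mathbf B\mathbf h=\alpha^2\beta_a+2\alpha\sum_lv_ls_l\xi_l+O(\|v\|^2),\qquad \tfrac12\mathbf h^H\mathbf E_k\mathbf h=\alpha v_k+O(\|v\|^2). \tag{4}$$
Since $s_l\ge\delta^{2l-2}$, the columns of Step 4 and the restoring pairs have $\|v\|=O(\tau)$. The columns of Step 3 have $\|v\|=O(\tau^2)$. The outer products of the two probes sum to a diagonal matrix. Thus $\mathbf R=O(\tau)$, Step 6 is well defined, and the balancing columns satisfy $\|\mathbf h\|^2\le1/8$.

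*2) Saturation of each antenna:* For an antenna with limit $1$, put $\chi=1-z=(1-u^{-1/2})_+$. This function of $u$ is Lipschitz and equals $\frac12(u-1)_++O((u-1)^2)$ near $u=1$.

- A balancing column has $u\le6/8$, so $\chi=0$.

- Let $\mathbf E_{k_0}$ touch $a$ and $b$. The probes have
$$u=\tfrac14(\beta_a+\beta_b)\pm\tfrac12\xi_{k_0}. \tag{5}$$
We have $(1-\eta)^{-2}\le1+6\eta$, $\eta\le\epsilon/8$ and $|\xi_{k_0}|\le1-3\epsilon/4$. Hence $u<1$ and $\chi=0$.

- A unit of level $1$, with $\alpha=1-\eta b_j$, has
$$u=\frac{\alpha^2}{(1-\eta t)^2}+O(\tau^2),\qquad\chi=\frac\eta\alpha\,(t-b_j)_++O(\tau^2). \tag{6}$$

- For a unit of level $k\ge2$, use (4) together with $\omega_k\delta=\theta_k\delta^2$ and $\tau^2\le\theta_k\delta^2$. This gives
$$u=1+2\theta_k\big(L_j(\xi)+O(\delta^2)\big),\qquad\chi=\theta_k\big((L_j(\xi))_++O(\delta^2)\big). \tag{7}$$

- In the same way, the restoring pair of index $k$ has $\chi=\omega_k\big((\pm\xi_k)_++O(\delta^2)\big)$.

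*3) The diagonal equations:* The first anchor is unsaturated on the box, and the other anchors are saturated. Therefore
$$\mathbf W=\Lambda\operatorname{diag}\{1,\beta_1^{-1/2},\dots,\beta_{r-1}^{-1/2}\}+\mathbf W',$$
where $\mathbf W'=\sum(1-\chi)\mathbf h\mathbf h^H=O(1)$ is the sum over the remaining antennas. In particular, $\mathbf W=\Lambda(\mathbf I+O(\tau^2))$, and so
$$\lambda\rho\,\mathbf W\mathbf B\mathbf W=\kappa\big(\mathbf B+O(\tau^2)\big). \tag{8}$$
Put $\mathbf Y=\mathbf W'-\lambda\rho\mathbf W\mathbf B\mathbf W=O(1)$. The diagonal of the matrix equation in (3), together with the power equation, reads
$$\ell=1+\frac{Y_{00}}\Lambda,\qquad\beta_a=\Big(\ell-\frac{Y_{aa}}\Lambda\Big)^{-2}\ \ (a\ne0),\qquad\beta_0=(1-\eta t)^{-2}-\frac1\Lambda{\sum}'\min\{1,u_i\}. \tag{9}$$
The primed sum omits the first anchor. The three right-hand sides differ from the centers of their intervals by $O(\tau^4)$, $O(\tau^3)$ and $O(\tau^4)$. They therefore lie in those intervals.

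*4) The off-diagonal equations:* The rest of (3) states that $\operatorname{tr}(\mathbf E_k\mathbf Y)=0$ for all $k$. By Step 6, $\sum\mathbf h\mathbf h^H$ is diagonal. Hence (4) and (8) give
$$\tfrac12\operatorname{tr}(\mathbf E_k\mathbf Y)=-\sum\chi\,\big(\alpha v_k+O(\|v\|^2)\big)-\kappa\big(s_k\xi_k+O(\tau^2)\big),$$
where the sum is over the units and the restoring pairs. Multiply this by $s_k/\omega_k^2$ and consider the terms in turn.

- The terms $\chi\|v\|^2$ and $\kappa\tau^2$ are $O(\tau^3)$. Since $\tau^3/\omega_k^2\le\delta^4$, they contribute $O(\delta^4)$.
- A unit of level $k$ contributes $c_j(L_j)_++O(\delta^2)$. For $k=1$ this follows from (6). For $k\ge2$ it follows from (7) and $\theta_k\delta=\omega_k$.
- A unit of level $k'>k$ contributes $O(\theta_{k'}^2/\omega_k^2)=O(\delta^2)$.
- Units of lower level, and restoring pairs of other indices, have $v_k=0$.
- In Variant I, $\kappa s_k^2=\omega_k^2$, so the term $-\kappa s_k\xi_k$ contributes $-\xi_k$.
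- In Variant II, that term contributes $O(\delta^4)$. The restoring pair of index $k$ contributes $-(\xi_k)_++(-\xi_k)_++O(\delta^2)=-\xi_k+O(\delta^2)$.

In both variants, the off-diagonal equations therefore take the form
$$\xi_k=F_k(t,\xi_1,\dots,\xi_{k-1})+\varepsilon_k,\qquad k=1,\dots,m, \tag{10}$$
where each $\varepsilon_k$ is a continuous function on the box and $\varepsilon_k=O(\delta^2)$.

*5) The fixed point:* Define a map on the box as follows. The new values of $\ell$ and $\beta$ are the right-hand sides of (9). The new vector $\xi'$ is computed recursively from
$$\xi_k'=F_k(t,\xi_1',\dots,\xi'_{k-1})+\varepsilon_k,$$
with $\varepsilon_k$ evaluated at the old point.

Each $F_k$ is $\Gamma^4$-Lipschitz in the variables $x_l$, in the maximum norm. Hence
$$|\xi_k'-x_k(t)|\le\Gamma^{4m}\,O(\delta^2)\le\delta\le\frac{\epsilon}{2m}.$$
The map is continuous and sends the box into itself. By Brouwer's theorem it has a fixed point. This point satisfies (9) and (10), and hence (3). It also satisfies $|\xi_k-x_k(t)|\le\delta$. By Lemma 1, it gives the optimal powers.

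*6) The three claims:* At the fixed point, $L_j(\xi)=L_j(x(t))+O(\delta)$. By (6) and (7), $u-1$ is nonzero and has the sign of $L_j$ whenever $|L_j|\ge\epsilon$. This proves (i).

By (5), the power of the first probe differs from $(1+x_{k_0}(t))/2$ by at most $\frac32\eta+O(\delta)\le\epsilon$. This proves (ii).

For (iii), replace the columns of Step 6 by
$$\tfrac13\mathbf e_a-3\overline{R_{ab}}\,\mathbf e_b,\qquad a<b .$$
These columns also cancel $\mathbf R$ and satisfy $\|\mathbf h\|^2\le1/8$. Together with the polynomial bound on their number, these are the only properties of Step 6 that were used. All entries of the channel are now rational. They have polynomial bit length, because $\log(1/\delta)=O(m\log\Gamma)$ and only powers of $\delta$ with exponent $O(m)$ occur. ∎

### C. Proof of Theorem 2

*1) The sawtooth:* Define
$$\Delta(y)=2n\sum_{q=1}^{n-1}(-1)^q\,(y-q/n)_+,\qquad T(y)=ny+\Delta(y). \tag{11}$$
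The map $T$ sends each interval $[q/n,(q+1)/n]$ affinely onto $[0,1]$, and $|\Delta|\le n$ on $[0,1]$. Put $y_0=t$ and $y_k=T(y_{k-1})$ for $k=1,\dots,m$. Note that $d=m+1$.

Divide $[0,1]$ into $n^d$ equal intervals. By induction on the number of digits, the vector
$$(\lfloor ny_0\rfloor,\dots,\lfloor ny_m\rfloor)$$
is constant in the interior of each interval and differs between any two intervals. On the middle half of each interval, every $y_k$ is at distance at least $\epsilon:=1/(4n^d)$ from all multiples of $1/n$.

*2) The ordering:* List the basis matrices in groups $G_1,\dots,G_{r-1}$. The group $G_a$ contains the matrices of the pairs $\{a,b\}$ with $b=0$ or $b>a$. It begins with a matrix of the pair $\{0,a\}$. If $a<r-1$, it ends with a matrix of the pair $\{a,a+1\}$. Every basis matrix appears exactly once.

Call $k$ a *relay* if $k=1$ or if $\mathbf E_k$ ends a group $G_a$ with $a<r-1$. There are $r-1$ relays.

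*3) The program:* Put $\gamma=1/(2mn)$ and define
$$x_k=\begin{cases}\gamma\big(n(y_{k-1})_++\Delta(y_{k-1})\big)=\gamma y_k,&k\text{ a relay},\\[2pt] \gamma\,\Delta(y_{k-1}),&\text{otherwise}.\end{cases}$$
A relay uses $n$ units and any other level uses $n-1$. At level $m+1$, add $n-1$ units with arguments $y_m-q/n$, $q=1,\dots,n-1$.

We check the hub condition. For $k\ge2$, give the units of level $k$ the hub $a$ for which $\mathbf E_k\in G_a$, and use hub $r-1$ at level $m+1$. Let $k'$ be the last relay before $k$. We have $y_{k'}=x_{k'}/\gamma$, and $y_l=ny_{l-1}+x_l/\gamma$ for $k'<l<k$. Thus $y_{k-1}$ is a linear function of $x_{k'},\dots,x_{k-1}$. The matrices $\mathbf E_{k'},\dots,\mathbf E_{k-1}$ all touch the hub, as required.

Since $\sum_k|x_k|\le1/2$, every $t$ is admissible. The program has $J=(n-1)d+r-1$ units, so Proposition 2(i) uses $(n-1)d+3r-1$ antennas. For larger $N$, add units of level $m+1$ with constant argument $-1$.

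*4) The count:* Apply Proposition 2(i) with $\eta=1/2$, so that the budget ranges over $[\Lambda,4\Lambda]$. On the middle half of each interval, the digit $\lfloor ny_k\rfloor$ equals the number of saturated antennas among the $n-1$ units of level $k+1$ with arguments $y_k-q/n$, $q\ge1$. The $n^d$ intervals therefore give distinct saturated sets. An intersection point lies strictly between the midpoints of any two consecutive intervals. ∎

### D. Proof of Theorem 3

Put $\epsilon'=\min\{\epsilon/3,1/4\}$. We apply Proposition 2(ii) with accuracy $\epsilon'$ and $\eta=\epsilon'/8$, and number the first probe as antenna $1$.

*(a)* Choose a continuous piecewise linear function $\tilde p$ with values in $[\epsilon',1-\epsilon']$ and $|\tilde p-p|\le2\epsilon'$. On $[0,1]$, the function $2\tilde p-1$ is a linear combination of functions $(t-b)_+$ with $|b|\le1$. The constant term is obtained from $(t+1)_+-(t)_+=1$.

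Take $r=2$, $x_1=2\tilde p-1$, $x_2=0$ and $k_0=1$. Every $t$ is admissible, and $P_1$ is within $\epsilon'$ of $\tilde p(t)$. It is therefore within $\epsilon$ of $p(t)$.

*(b)* Use the program of Appendix C with $\gamma=\epsilon'/(mn)$ and without level $m+1$. Replace its last variable by
$$x_m=(1-2\epsilon')(2y_m-1),$$
and take $k_0=m$. This requires two more units at level $m$, with arguments $y_{m-1}$ and $1$. Thus $J=(n-1)m+r+1$, and the number of antennas is $(n+1)m+3r+3$.

Every $t$ is admissible, because $\sum_{k<m}|x_k|\le\epsilon'$. At $t=q/n^m$, for $q=0,\dots,n^m$, the value $y_m$ alternates between $0$ and $1$. Hence $P_1$ is alternately at most $2\epsilon'$ and at least $1-2\epsilon'$. ∎

### E. Proof of Theorem 4

We reduce from satisfiability. Consider a formula in conjunctive normal form with $V$ variables and $M$ clauses. Take $n=5$ in (11), and put $y_1=(t)_+$ and $y_{k+1}=T(y_k)$ for $k<V$.

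Give the $k$th positive literal the value $(y_k-\frac12)_+$ and its negation the value $(\frac12-y_k)_+$. For each clause $c$, put
$$\phi_c=\Big(\tfrac1{10}-\text{sum of the values of the literals of }c\Big)_+ .$$
These $3V+M$ quantities lie in $[0,1]$. Each is a linear combination of positive parts of affine functions of earlier quantities, or of $t$.

Let $r=3V+M+1$. Store the quantities, multiplied by $1/(2r)$, in the first $r-1$ variables of a program. For these variables, use one matrix from each pair $\{1,b\}$, beginning with $\{0,1\}$. All units above level $1$ can then have hub $1$. The remaining variables are zero, and every $t$ is admissible. Add one unit of level $m+1$ with argument
$$L=\tfrac1{20}-\sum_c\phi_c .$$

Suppose that the formula has a satisfying assignment. Since $T$ maps each fifth of $[0,1]$ onto $[0,1]$, there is a $t$ with $y_k\in[\frac35,\frac45]$ for the true variables and $y_k\in[\frac15,\frac25]$ for the false ones. Every true literal then has value at least $\frac1{10}$. Hence all $\phi_c$ vanish and $L=\frac1{20}$.

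Suppose that the formula is unsatisfiable. For any $t$, declare variable $k$ true if $y_k>\frac12$. Some clause then has only false literals, each of value $0$. Hence $L\le-\frac1{20}$.

Apply Proposition 2(iii) with $\epsilon=1/20$ and $\eta=1/2$. Every budget in $[\Lambda,4\Lambda]$ corresponds to some $t\in[0,1]$. The antenna of the last unit is therefore saturated somewhere in this interval if and only if the formula is satisfiable. ∎

## References

[1] P. L. Cao, T. J. Oechtering, R. F. Schaefer, and M. Skoglund, "Optimal transmit strategy for MISO channels with joint sum and per-antenna power constraints," *IEEE Trans. Signal Process.*, 2016.

[2] S. Loyka, "The capacity of Gaussian MIMO channels under total and per-antenna power constraints," *IEEE Trans. Commun.*, vol. 65, no. 3, 2017.

[3] I. E. Telatar, "Capacity of multi-antenna Gaussian channels," *Eur. Trans. Telecommun.*, vol. 10, no. 6, 1999.

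[4] W. Yu and T. Lan, "Transmitter optimization for the multi-antenna downlink with per-antenna power constraints," *IEEE Trans. Signal Process.*, vol. 55, no. 6, 2007.

[5] M. Vu, "The capacity of MIMO channels with per-antenna power constraint," arXiv:1106.5039, 2011.

[6] P. L. Cao and T. J. Oechtering, "Optimal transmit strategy for MIMO channels with joint sum and per-antenna power constraints," in *Proc. ICASSP*, 2017.

[7] S. Loyka, "On the capacity of Gaussian MIMO channels under the joint power constraints," arXiv:1809.00056, 2018.

[8] G. Taricco, "MIMO capacity with average total and per-antenna power constraints," arXiv:1902.01817, 2019.

[9] T. M. Pham, R. Farrell, H. Claussen, M. F. Flanagan, and L.-N. Tran, "On the MIMO capacity with joint sum and per-antenna power constraints: A new efficient numerical method," *IEEE Trans. Veh. Technol.*, 2022.

[10] K. G. Murty, "Computational complexity of parametric linear programming," *Math. Program.*, vol. 19, 1980.

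[11] B. Gärtner, M. Jaggi, and C. Maria, "An exponential lower bound on the complexity of regularization paths," *J. Comput. Geom.*, vol. 3, 2012.

[12] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," in *Proc. ICML*, 2012.

[13] N. Amenta and G. M. Ziegler, "Deformed products and maximal shadows of polytopes," *Contemp. Math.*, vol. 223, 1999.

[14] Y. Disser and M. Skutella, "The simplex algorithm is NP-mighty," *ACM Trans. Algorithms*, vol. 15, no. 1, 2018.

[15] G. Montúfar, R. Pascanu, K. Cho, and Y. Bengio, "On the number of linear regions of deep neural networks," in *Proc. NIPS*, 2014.

[16] M. Telgarsky, "Benefits of depth in neural networks," in *Proc. COLT*, 2016.

[17] X. Xie and H. S. Seung, "Equivalence of backpropagation and contrastive Hebbian learning in a layered network," *Neural Comput.*, vol. 15, no. 2, 2003.

[18] R. C. Buck, "Partition of space," *Amer. Math. Monthly*, vol. 50, 1943.
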